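# Target Coverage of Nonparametric Quantile Regression under Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

A fitted $\tau$-th quantile curve should have a fraction $\tau$ of the target responses below it. We determine how closely this can be achieved in the covariate shift model of Feng et al. (2024). There are $n$ labeled source observations and $m\ge n$ unlabeled observations from each population. The quantile function is $\zeta$-Hölder and the unknown density ratio is $\alpha$-Hölder on $[0,1]^d$. Up to logarithmic factors, the minimax coverage error is
$$n^{-1/2}+m^{-\alpha/d}\,n^{-\frac{(1+\beta)\zeta}{2\zeta+(1+\beta)d}},$$
where $\beta\in[0,1]$ is the smoothness of the conditional density in the response. Smoothness beyond $\beta=1$ does not help. The second term is polynomially smaller than the doubly robust product of $L_2$ rates. Nevertheless, root-$n$ coverage needs strictly more smoothness than root-$n$ estimation of a target mean, even for infinitely smooth noise. Under the adaptive self-calibration condition alone ($\beta=0$), the rate is attained by changing the output bias of an unweighted deep quantile network.

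**Keywords:** Calibration, covariate shift, density ratio, minimax lower bounds, quantile regression

## 1. Introduction

Quantile regression (Koenker and Bassett, 1978) is often used to make a statement about frequencies: a fraction $\tau$ of future responses will fall below the fitted curve. Without distribution shift, adding an empirical quantile of held-out residuals to any curve makes this true up to an error of order $n^{-1/2}$. Under covariate shift, the residuals must be reweighted by a density ratio that is usually unknown.

Feng et al. (2024) pre-train this ratio on unlabeled data and use it to reweight a deep quantile regression. Their loss is the target $L_2$ error. For a bounded ratio, their unweighted estimator already has the optimal rate (their Theorem 7), and the pre-trained estimator matches it for large $m$ (their Theorem 13). Thus the $L_2$ rate shows no benefit from pre-training in this case. We ask what pre-training achieves for coverage. One feature of their model decides the answer: only a single quantile curve is smooth, while the scale and shape of the noise may vary arbitrarily with the covariates.

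Coverage under covariate shift has mostly been studied in conformal prediction. Tibshirani et al. (2019) treat a known ratio, and Isaev et al. (2026) and Pournaderi (2026) give sharp calibration bounds in that case. For an unknown ratio, Lei and Candès (2021) analyze a weighted version of conformalized quantile regression (Romano et al., 2019), whose error is governed by the smaller of two estimation errors. Qiu et al. (2023) and Yang et al. (2024) obtain a product of two errors. Inserting the optimal $L_2$ rates for the ratio and the quantile function into such a product gives
$$n^{-1/2}+m^{-\frac{\alpha}{2\alpha+d}}\,n^{-\frac{\zeta}{2\zeta+d}}.\tag{1}$$
We know of no sharper bound in this model, and of no lower bound beyond $n^{-1/2}$.

A second benchmark is estimation of the target mean with a $\zeta$-smooth regression function. For $m\asymp n$, the threshold for root-$n$ estimation is $\alpha+\zeta=d/2$ (Robins et al., 2008, 2009). Above it, a design density bounded away from zero and infinity suffices (Liu et al., 2017). One might expect the same threshold for coverage. We show that this is false.

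Our contributions are as follows.

(i) We find the minimax coverage error, up to logarithms, for all smoothness indices and all $m\ge n$ (Theorem 7). This also gives the pre-training sample size needed for root-$n$ coverage.

(ii) We give a calibration step that applies to any pilot estimator and needs no regularity of the source density. With a deep pilot, it replaces $m^{-\alpha/(2\alpha+d)}$ in (1) by $m^{-\alpha/d}$. No estimator with the optimal $L_2$ rate can do better.

(iii) Our lower bound shows that small coverage error forces an estimator to have both small bias and small dispersion. The conflict between these requirements produces the new exponent.

Several tools are borrowed. Fitting undersmoothed nuisance functions on separate folds follows Newey and Robins (2018). Our partition uses the outlier removal iteration of Dunagan and Vempala (2004). The small bias of constant-step stochastic gradient descent is studied by Dieuleveut et al. (2020). The lower bound uses correlated perturbations as in Robins et al. (2009), and moment matching as in Lepski et al. (1999) and Wu and Yang (2019); Aronow and Lopatto (2026) apply moment matching to rough designs. Its last step is a bias–variance inequality in the spirit of Derumigny and Schmidt-Hieber (2023).

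### 1.1 Outlines

Section 2 gives the model, Section 3 the estimator, and Section 4 the results. Section 5 discusses what remains open. All proofs are in Appendix A.

### 1.2 Notations

Constants $c,C>0$ depend only on the fixed parameters of the problem, and $n$ is sufficiently large. We write $a\lesssim b$ if $a\le Cb$, and $a\lessapprox b$ if $a\le C(\log n)^Cb$. We write $a\approx b$ if $a\lessapprox b\lessapprox a$. A quantity is *negligible* if it is smaller than every power of $1/n$. The Euclidean norm is $|\cdot|$. The inner product and norm of $L_2(P)$, with $P$ the source covariate law, are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$.

## 2. Preliminaries

### 2.1 Quantile Regression under Covariate Shift

The source and target covariate laws $P$ and $Q$ have densities on $[0,1]^d$. In both populations, $Y$ given $X=x$ has distribution function $F_x$ and density $g_x$. We observe three independent samples: $n$ labeled source pairs $\mathbb D$, $m$ source covariates $\mathbb S_P$, and $m$ target covariates $\mathbb S_Q$. The level $\tau\in(0,1)$ is fixed.

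**Definition 1 (Hölder class).** Let $s=t+s'$ with $t$ a nonnegative integer and $s'\in(0,1]$. The class $\mathcal H^s(\mathcal X,M)$ contains the functions whose derivatives up to order $t$ are bounded by $M$ and whose derivatives of order $t$ are $s'$-Hölder with constant $M$. The class $\mathcal H^0(\mathcal X,M)$ contains all measurable functions bounded by $M$.

**Assumption 1.** The ratio $r=dQ/dP$ belongs to $\mathcal H^\alpha([0,1]^d,\Gamma)$, with $\alpha>0$.

**Assumption 2.** $F_x(f_0(x))=\tau$ for some $f_0\in\mathcal H^\zeta([0,1]^d,B)$, with $\zeta>0$.

**Assumption 3.** For every $x$, $g_x\in\mathcal H^\beta(\mathbb R,\tilde c)$ with $\beta\ge0$, and $g_x(y)\ge\kappa>0$ for $|y-f_0(x)|\le\xi_0$.

For $\beta=0$, Assumption 3 is the adaptive self-calibration condition of Feng et al. (2024), up to the value of the radius $\xi_0>0$. It imposes no continuity in $x$.

Let $\mathcal M$ be the set of models satisfying Assumptions 1–3. For the lower bounds the constants must leave some room. We assume that $\Gamma>1$, and that some logistic density $g_0$ with $\tau$-th quantile zero satisfies Assumption 3 with a strictly smaller $\tilde c$ and a strictly larger $\kappa$.

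### 2.2 Coverage Error

For a function $f$, put
$$\Delta_f(x)=F_x(f(x))-\tau,\qquad \mathcal E(f)=\mathbb P_{X\sim Q}\{Y\le f(X)\}-\tau=\langle r,\Delta_f\rangle .$$
Our loss is $\mathbb E|\mathcal E(\hat f)|$. The smaller quantity $|\mathbb E\,\mathcal E(\hat f)|$ is the marginal coverage error used in conformal prediction.

Estimators may be randomized, and they take values in $[-\bar B,\bar B]$ for a fixed $\bar B\ge3B+2$. Some restriction is needed: assigning $\pm\infty$ to tiny cubes at random gives nearly correct coverage without any data.

The rates involve
$$\bar\beta=\beta\wedge1,\qquad \gamma=\frac{(1+\bar\beta)\zeta}{2\zeta+(1+\bar\beta)d},\qquad S_0=n^{\frac d{2\zeta+d}},\qquad S_1=n^{\gamma d/\zeta}.$$
A number $S\in[S_0,S_1]$ will act as the number of fitted parameters. It satisfies
$$(S/n)^{(1+\bar\beta)/2}\le S^{-\zeta/d}\le (S/n)^{1/2},\tag{2}$$
with equality on the left at $S_1$ and on the right at $S_0$.

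## 3. Method

### 3.1 A Well-Conditioned Partition

Since $P$ is arbitrary, polynomials on a cube may be nearly collinear. We first construct cells on which they are well conditioned.

The inputs are a smoothness $s$, a resolution $h=2^{-J}$, and $N$ source covariates. Let $\phi(x)\in\mathbb R^D$ list the monomials of degree less than $s$. Put $q=d\vee2s$ and $\Lambda=2^{q+3}D\log(1+DN)$. Split the covariates into $J+1$ folds of size $\lfloor N/(J+1)\rfloor$, and set $R_J=[0,1]^d$.

For $j=J,\dots,0$, let $\nu$ be the empirical measure of fold $j$. For each dyadic cube $I$ of side $2^{-j}$ with $\nu(I\cap R_j)\ge h^q2^{(q-d)j}$, set $U_0=I\cap R_j$ and iterate
$$A_i=\frac{\mathbf I}N+\frac1{\nu(U_0)}\int_{U_i}\phi\phi^\top d\nu,\qquad U_{i+1}=\{x\in U_0:\phi(x)^\top A_i^{-1}\phi(x)\le\Lambda\}.$$
The sets decrease, so they stabilize after finitely many steps at a cell $U$ with matrix $A_U$. Record
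$$h_U=2^{-j},\qquad \nu_U=\nu(U_0),\qquad \varphi_U=A_U^{-1/2}\phi,\qquad \Omega_U=A_U^{-1}/N .$$
Remove all cells of level $j$ from $R_j$ to obtain $R_{j-1}$. Finally, put $R=R_{-1}$.

The cells are disjoint, and there are at most $2^{dj}$ of level $j$. Moreover, $\nu_U\ge h^q$, $\Omega_U\preceq\mathbf I$, and $|\varphi_U|^2\le\Lambda$ on $U$.

### 3.2 Pre-training Weights

We use the least-squares criterion of Kanamori et al. (2009), as Feng et al. (2024) do, but at the finest resolution the data allow. The aim is small bias rather than small $L_2$ error.

If $m>n^{1+d/(2\alpha)}$, discard the surplus; this does not change the final rate. Let $N=\lfloor m/2\rfloor$. Build the partition from $N$ points of $\mathbb S_P$, with $s=\alpha$ and the smallest dyadic $h$ such that $h^q\ge(\log n)^4/N$. Let $\Phi$ stack the vectors $\nu_U^{-1/2}\varphi_U\mathbf 1_U$, and let $\Omega$ be block diagonal with blocks $\Omega_U$.

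Using $N$ further source points and $N$ target points, start from $\vartheta_0=0$ and run
$$\vartheta_i=\vartheta_{i-1}-\eta\big\{\Phi(X_i^P)\Phi(X_i^P)^\top\vartheta_{i-1}-\Phi(X_i^Q)+\Omega\vartheta_{i-1}\big\},\qquad\eta=\frac{(\log n)^2}N.\tag{3}$$
Set $\hat r=\vartheta_N^\top\Phi$. These weights may be negative.

### 3.3 Pilot and Calibrated Estimators

Now let $N=\lfloor n/3\rfloor$, and reserve $N$ labeled pairs for calibration. A *pilot* is any estimator $\tilde f$ with $|\tilde f|\le B+1$ computed from the other labeled pairs. One choice is the unweighted deep quantile estimator.

A second choice is the *undersmoothed pilot of size $S$*. Build a partition from $N$ labeled covariates, with $s=\zeta$ and the smallest dyadic $h$ such that $h\ge S^{-1/d}$ and $h^q\ge(\log n)^4/N$. From $N$ further labeled pairs, take the first $N_U=\lfloor N\nu_U/16\rfloor$ that fall in $U$. With $\vartheta_0=0$ and $\eta_U=(\log n)^3/N_U$, run
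$$\vartheta_i=\Pi\Big[\vartheta_{i-1}-\eta_U\Big\{\varphi_U(X_i)\big(\mathbf 1\{Y_i\le\vartheta_{i-1}^\top\varphi_U(X_i)\}-\tau\big)+\Omega_U\vartheta_{i-1}\Big\}\Big].\tag{4}$$
Here $\Pi$ projects onto the ball of radius $C_0+1$, with $C_0$ from Lemma 1(c). On $U$, the pilot is $\vartheta_{N_U}^\top\varphi_U$ clipped to $[-B-1,B+1]$. On $R$ it is zero. If some cell has too few points, set $\tilde f\equiv0$.

**Algorithm 1 (Pre-training calibration).**

1. Compute $\hat r$ from $\mathbb S_P$ and $\mathbb S_Q$ by (3).
2. Compute a pilot $\tilde f$.
3. On the calibration pairs, form $\hat\Psi(t)=N^{-1}\sum_i\hat r(X_i)\big(\mathbf 1\{Y_i\le\tilde f(X_i)+t\}-\tau\big)$.
4. Return $\hat f=\tilde f+\hat t$, where $\hat t$ minimizes $|\hat\Psi(t)|$ over $|t|\le2B+1$.

## 4. Theoretical Analysis

All upper bounds are uniform over $\mathcal M$. Below, $a>1$ is an arbitrary fixed number.

### 4.1 Theoretical Analysis for the Pre-training Weights

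**Lemma 1.** *Let $n/4\le N\le n^a$ and $h^q\ge(\log n)^4/N$. With probability at least $1-n^{-2}$, the partition has the following properties.*

*(a) For every cell, $\nu_U/8\le P(U)\le3\nu_U$, and the eigenvalues of $\mathbb E_P[\varphi_U\varphi_U^\top\mid U]+\Omega_U$ lie in $[c,C]$.*

*(b) $P(R)+\sum_UP(U)h_U^{2s}\lesssim h^{2s}\log n$.*

*(c) For every $f\in\mathcal H^s([0,1]^d,M)$ and every cell, there is $\vartheta_U^*$ with*
$$\sup_U|f-\vartheta_U^{*\top}\varphi_U|\lesssim h_U^s,\qquad|\vartheta_U^*|\le C_0(s,d,M),\qquad\vartheta_U^{*\top}\Omega_U\vartheta_U^*\lesssim1/N.$$

We call such a partition *good*.

**Theorem 2.** *Let $n\le m\le n^{1+d/(2\alpha)}$. Condition on a good partition in Section 3.2, and put $\bar r=\mathbb E\hat r$. For every fixed $w\in L_2(P)$,*
$$\|\bar r-r\|\lessapprox m^{-\alpha/d}+m^{-1/2},\qquad\mathbb E\langle\hat r-\bar r,w\rangle^2\lessapprox\frac{\|w\|^2}m,\qquad\mathbb E\|\hat r\|^2\lessapprox1 .$$

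### 4.2 Theoretical Analysis for the Calibrated Estimator

We measure a pilot by a strong and a weak error:
$$\sigma^2=\mathbb E\|\tilde f-f_0\|^2,\qquad\varrho=\sup_{\|w\|\le1}\mathbb E|\langle w,\Delta_{\tilde f}\rangle|\le\tilde c\,\sigma .$$

**Theorem 3.** *For $m\ge n$ and every pilot, the output of Algorithm 1 satisfies*
$$\mathbb E|\mathcal E(\hat f)|\lessapprox n^{-1/2}+m^{-\alpha/d}(\varrho+\sigma^2),\qquad\mathbb E\|\hat f-f_0\|^2_{L_2(Q)}\lessapprox\sigma^2+n^{-1}.$$

Theorem 7 of Feng et al. (2024), applied with $Q=P$, concerns the unweighted check-loss minimizer over bounded ReLU networks of size of order $S_0\log n$, depth of order $\log n$ and weights bound of order $S_0$. Under Assumptions 2 and 3 it gives $\sigma^2\lesssim n^{-2\zeta/(2\zeta+d)}(\log n)^3$. This yields the following corollary, on which no other result depends.

**Corollary 4.** *With this deep pilot, $\hat f$ is the same network with a new output bias. It keeps the optimal $L_2(Q)$ rate up to logarithms, and*
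$$\mathbb E|\mathcal E(\hat f)|\lessapprox n^{-1/2}+m^{-\alpha/d}n^{-\frac\zeta{2\zeta+d}}.$$

When $\beta>0$, undersmoothing makes the weak error smaller.

**Theorem 5.** *For $S\in[S_0,S_1]$, the undersmoothed pilot of size $S$ has $\sigma^2\lessapprox S/n$ and $\varrho\lessapprox S^{-\zeta/d}+n^{-1/2}$.*

### 4.3 Minimax Rates

**Theorem 6.** *For every $m$, every estimator satisfies $\sup_{\mathcal M}\mathbb E|\mathcal E(\hat f)|\gtrsim n^{-1/2}$. For $n\le m\le n^a$, the following also hold.*

*(i) Every estimator satisfies $\sup_{\mathcal M}|\mathbb E\,\mathcal E(\hat f)|\gtrapprox m^{-\alpha/d}n^{-\gamma}$.*

*(ii) Fix $C_1$ and let $S\in[S_0,S_1]$. Every estimator with*
$$\sup_{\mathcal M}\mathbb E\|\hat f-f_0\|_{L_2(Q)}^2\le(\log n)^{C_1}S/n\tag{5}$$
*satisfies $\sup_{\mathcal M}|\mathbb E\,\mathcal E(\hat f)|\gtrapprox m^{-\alpha/d}S^{-\zeta/d}$.*

*(iii) If the source density is restricted to $[1/2,2]$, then (i) and (ii) hold with a factor $e^{-C\sqrt{\log n}}$ in place of the logarithmic factor.*

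Parts (i)–(iii) concern marginal coverage. Hence a bounded procedure that guarantees marginal coverage at least $\tau$ must over-cover by these amounts in some model.

Since $S/n\le S^{-\zeta/d}$ by (2), Theorems 3, 5 and 6 give the main result.

**Theorem 7.** *For all $\alpha,\zeta>0$, $\beta\ge0$ and $m\ge n$,*
$$\inf_{\hat f}\sup_{\mathcal M}\mathbb E|\mathcal E(\hat f)|\approx n^{-1/2}+m^{-\alpha/d}\,n^{-\gamma}.$$
*If the infimum is restricted to estimators satisfying (5), with $S\in[S_0,S_1]$ and $C_1$ large enough, the rate is $n^{-1/2}+m^{-\alpha/d}S^{-\zeta/d}$.*

Taking $S=S_0$ shows that Corollary 4 is optimal, for every $\beta$, among estimators with the optimal $L_2$ rate. For $\beta=0$ it is optimal among all estimators.

**Corollary 8.** *Up to logarithms, root-$n$ coverage is attainable with $m=n$ if and only if $\alpha/d+\gamma\ge1/2$. Otherwise, the necessary and sufficient pre-training sample size is $m\approx n^{(1-2\gamma)d/(2\alpha)}$.*

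For $m=n$ and $\alpha=\zeta$, the root-$n$ thresholds compare as follows.

| Problem or bound | Threshold for $\zeta/d$ |
|---|---|
| Product bound (1) | $1/2$ |
| Coverage, $\beta=0$ | $(\sqrt5-1)/4=0.309\ldots$ |
| Coverage, any $\beta\ge1$ | $(\sqrt{17}-3)/4=0.280\ldots$ |
| Target mean (Robins et al., 2008, 2009) | $1/4$ |

**Remark 9.** Here is the intuition for smooth noise. The data cannot reveal how $r$ correlates with the noise law at scales below $m^{-1/d}$, and this correlation can have size $m^{-\alpha/d}$. It can involve the slope of $F_x$ at $f_0(x)$, which multiplies the bias of $\hat f$. It can also involve the curvature of $F_x$, which multiplies the mean squared error of $\hat f$. With $S$ parameters these are $S^{-\zeta/d}$ and $S/n$, and they balance at $n^{-\zeta/(\zeta+d)}$. A mean has no curvature term.

## 5. Conclusion and Discussion

For a bounded smooth density ratio, pre-training does not change the $L_2$ rate, but the unlabeled sample size does enter the optimal coverage error. Under self-calibration alone, one calibrated network is optimal for both losses. With smoother noise, the two goals conflict whenever the second term in Corollary 4 is polynomially larger than $n^{-1/2}$.

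We have not determined the logarithmic factors, the rate for $m\ll n$, or the rate for unbounded ratios. The procedures use the smoothness indices. For $\beta>0$ our optimal pilot is piecewise polynomial, and we do not know whether an oversized network trained by empirical risk minimization has equally small weak error.

## Appendix A. Proof of the Main Results

### A.1 Proof of Lemma 1

Fix a treated cube and write $\nu_0=\nu(\cdot\mid U_0)$. By concavity of $\log\det$, one iteration changes $\Lambda\nu_0(U_i)-\log\det A_i$ by at least
$$\int(\mathbf 1_{U_{i+1}}-\mathbf 1_{U_i})(\Lambda-\phi^\top A_i^{-1}\phi)\,d\nu_0\ge0 .$$
Since $\mathbf I/N\preceq A_i\preceq(D+1/N)\mathbf I$, it follows that
$$1-\nu_0(U)\le D\log(1+DN)/\Lambda=2^{-q-3}.\tag{6}$$

We use the relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1) in the following form. For an empirical measure $\nu$ of $M$ points and a class of VC dimension $V$, with probability at least $1-t$, all sets $E$ in the class satisfy
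$$\nu(E)\le2P(E)+\epsilon,\qquad P(E)\le2\nu(E)+\epsilon,\qquad\epsilon=C\{V\log M+\log(1/t)\}/M.\tag{7}$$

Condition on the folds used before level $j$, so that $R_j$ is fixed. Apply (7) with $t=n^{-3}$ to the sets $R_j\cap I\cap\{\pi_1\le0\}\cap\{\pi_2>0\}$, where $I$ is a cube and $\pi_1,\pi_2$ are polynomials of degree less than $2s$. This class has bounded VC dimension. Thus $\epsilon\lesssim(\log n)^2/N$ and $\epsilon\le\Lambda\epsilon\le h^q/4$. A union bound covers the $O(\log n)$ levels.

*(a)* By (6), $\nu_U/2\le\nu(U)\le\nu_U$, so (7) gives the bounds on $P(U)$. For a unit vector $v$, the definition of $A_U$ gives
$$\nu_U^{-1}\int_U(v^\top\varphi_U)^2d\nu+v^\top\Omega_Uv=1 .$$
Apply (7) to $U\cap\{(v^\top\varphi_U)^2>y\}$ and integrate over $y\in[0,\Lambda]$. Each of $\int_U(v^\top\varphi_U)^2d\nu$ and $\int_U(v^\top\varphi_U)^2dP$ is then at most twice the other plus $\nu_U/4$. This proves the eigenvalue bounds.

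*(b)* An untreated cube has $P(I\cap R_j)\le3h^q2^{(q-d)j}$. By (6) and (7), a treated cube has $P(I\cap R_{j-1})\le2^{-q-1}P(I\cap R_j)+2\epsilon$. Summing over cubes gives
$$P(R_{j-1})\le2^{-q-1}P(R_j)+3h^q2^{qj}.$$
By downward induction, $P(R_j)\le6\cdot2^qh^q2^{qj}$ for $-1\le j\le J$. Cells of level $j$ lie in $R_j$, so $P(R)+\sum_UP(U)h_U^q\lesssim(J+1)h^q$. Since $2s\le q$, Jensen's inequality gives (b).

*(c)* Let $z^\top\phi$ be the Taylor polynomial of $f$ at a point of $U$. Its coefficients satisfy $|z|\lesssim1$. Take $\vartheta_U^*=A_U^{1/2}z$. Then $|\vartheta_U^*|^2\le(D+1)|z|^2$ and $\vartheta_U^{*\top}\Omega_U\vartheta_U^*=|z|^2/N$. ∎

### A.2 Proof of Theorem 2

Put $\Sigma=\mathbb E_P\Phi\Phi^\top$, $H=\Sigma+\Omega$ and $z=\mathbb E_Q\Phi=\mathbb E_P[r\Phi]$. By Lemma 1(a), $H$ is block diagonal with eigenvalues in $[c,C]$, and the block of $z$ for $U$ has norm $O(\nu_U^{1/2})$. Taking expectations in (3) gives
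$$\mathbb E\vartheta_i=\{\mathbf I-(\mathbf I-\eta H)^i\}H^{-1}z .$$
Working block by block, $|\mathbb E\vartheta_i^\top\Phi(x)|\lesssim\Lambda^{1/2}$ for all $i$ and $x$. Also, $\mathbb E\vartheta_N-H^{-1}z$ is negligible.

The vector $H^{-1}z$ minimizes $\|\vartheta^\top\Phi-r\|^2+\vartheta^\top\Omega\vartheta$. Compare it with the vector whose blocks are $\nu_U^{1/2}\vartheta_U^*$, where $\vartheta_U^*$ comes from Lemma 1(c) with $f=r$. This gives
$$\|\bar r-r\|^2\lesssim P(R)+\sum_UP(U)h_U^{2\alpha}+N^{-1}\lessapprox m^{-2\alpha/q},$$
which is the first claim.

Next, $\vartheta_i-\mathbb E\vartheta_i=\eta\sum_{l\le i}(\mathbf I-\eta H)^{i-l}\varepsilon_l$, with martingale differences
$$\varepsilon_l=\{\Phi(X_l^Q)-z\}-\{\Phi(X_l^P)\Phi(X_l^P)^\top-\Sigma\}\vartheta_{l-1}.$$
Let $W_i=\max_{l\le i}\sup_x\mathbb E(\vartheta_l^\top\Phi(x))^2$. Since $X_l^P$, $X_l^Q$ and $\vartheta_{l-1}$ are independent, $\mathbb E(v^\top\varepsilon_l)^2\le(\Gamma+W_{l-1})v^\top\Sigma v$. Summing a geometric series gives
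$$\operatorname{Var}(v^\top\vartheta_i)\lesssim\eta(1+W_{i-1})|v|^2.\tag{8}$$

Take $v=\Phi(x)$. Then $\eta|v|^2\le\eta\Lambda h^{-q}=o(1)$, so $W_i\le C\Lambda+(1+W_{i-1})/2$. Hence $W_N\lesssim\Lambda$, which proves the third claim. For the second, apply (8) with $v=\mathbb E_P[w\Phi]$, which satisfies $|v|\lesssim\|w\|$. ∎

### A.3 Proof of Theorem 3

Both losses are bounded, so we may condition on a good partition for $\hat r$. Put $\delta_m=\|\bar r-r\|$, $e=\|\tilde f-f_0\|$, $\Delta_t=\Delta_{\tilde f+t}$ and $\Psi(t)=\langle r,\Delta_t\rangle=\mathcal E(\tilde f+t)$. Throughout, $|t|\le2B+1$. Write
$$\hat\Psi(t)-\Psi(t)=\{\hat\Psi(t)-\langle\hat r,\Delta_t\rangle\}+\langle\hat r-\bar r,\Delta_t\rangle+\langle\bar r-r,\Delta_t\rangle .$$
Let $Z_1$ and $Z_2$ be the suprema over $t$ of the absolute values of the first two terms.

For $Z_1$, condition on $\hat r$ and $\tilde f$, symmetrize, and order the residuals $Y_i-\tilde f(X_i)$. Doob's maximal inequality gives $\mathbb EZ_1^2\lesssim\mathbb E\|\hat r\|^2/n\lessapprox1/n$. Next,
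$$Z_2\le|\langle\hat r-\bar r,\Delta_0\rangle|+\int_{-2B-1}^{2B+1}\big|\big\langle\hat r-\bar r,\;g_\cdot(\tilde f(\cdot)+t)\big\rangle\big|\,dt .$$
Since $\tilde f$ is independent of $\hat r$, Theorem 2 gives $\mathbb EZ_2^2\lessapprox1/m\le1/n$.

The third term is at most $Z_3+\tilde c\,\delta_m|t|$ in absolute value, where $Z_3=|\langle\bar r-r,\Delta_0\rangle|$. We have $\mathbb EZ_3\le\delta_m\varrho$ and $Z_3\lesssim e$. Put $Z=Z_1+Z_2+Z_3$.

The function $\Psi$ is continuous and nondecreasing. Since $|\tilde f-f_0|\le2B+1$, it has a root $t^*$ in the search interval. From $|\hat\Psi(\hat t)|\le|\hat\Psi(t^*)|$ we obtain
$$|\Psi(\hat t)|\le2Z+\tilde c\,\delta_m(|\hat t|+|t^*|).\tag{9}$$

We claim that
$$|t|\lesssim|\Psi(t)-\Psi(0)|+e^2.\tag{10}$$
This is trivial if $e^2>\xi_0^2/(8\Gamma)$. Otherwise $Q(|\tilde f-f_0|\le\xi_0/2)\ge1/2$, so $|\Psi(t)-\Psi(0)|\ge(\kappa/2)\min(|t|,\xi_0/2)\gtrsim|t|$.

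Apply (10) at $\hat t$ and $t^*$ in (9). Since $\delta_m=o(1)$,
$$|\Psi(\hat t)|\lesssim Z+\delta_m(|\Psi(0)|+e^2).$$
Now $\mathbb E|\Psi(0)|\le\Gamma\varrho$ and $\delta_m\lessapprox m^{-\alpha/d}+n^{-1/2}$, which gives the coverage bound. Finally, $|\Psi(0)|\lesssim e\lesssim1$, so (10) gives $|\hat t|\lesssim Z_1+Z_2+e$. The $L_2(Q)$ bound follows from $r\le\Gamma$. ∎

### A.4 Proof of Theorem 5

Condition on a good partition. Since $N_U\le NP(U)/2$ and $NP(U)\gtrsim(\log n)^4$, the probability that some cell has too few points is negligible. We may therefore extend the sample to an infinite sequence. The points used in different cells are then independent, and within $U$ they are i.i.d. from the source law conditioned on $U$.

**Second moments in one cell.** Drop the subscript $U$ from $\varphi$, $\Omega$ and $\eta$. Let $\vartheta^*$ come from Lemma 1(c) with $f=f_0$. Put $e_i=\vartheta_i-\vartheta^*$ and $\epsilon_U=h_U^\zeta+N^{-1/2}$.

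The vector in braces in (4) has norm $O(\Lambda^{1/2})$. Its conditional mean is $G(e_{i-1})+O(\epsilon_U)$, where
$$G(e)=\mathbb E_P\big[\varphi\,\{F_X(f_0+e^\top\varphi)-\tau\}\mid U\big]+\Omega e .$$
Here we used the Lipschitz continuity of $F_x$ and $|\Omega\vartheta^*|^2\le\vartheta^{*\top}\Omega\vartheta^*\lesssim1/N$.

The iterates are bounded, so $|e_i^\top\varphi|\lesssim\Lambda^{1/2}$ on $U$. Assumption 3 gives $t\{F_x(f_0(x)+t)-\tau\}\ge\kappa|t|\min(|t|,\xi_0)$. With Lemma 1(a), this yields $e_i^\top G(e_i)\ge c\Lambda^{-1/2}|e_i|^2$. Projection does not increase the distance to $\vartheta^*$, so
$$\mathbb E|e_i|^2\le(1-c\eta\Lambda^{-1/2})\mathbb E|e_{i-1}|^2+C\eta\Lambda^{1/2}\epsilon_U^2+C\eta^2\Lambda .$$
Therefore, for $i\ge N_U/4$,
$$\mathbb E|e_i|^2\lessapprox V_U:=h_U^{2\zeta}+N_U^{-1}.\tag{11}$$

**Bias in one cell.** Put $g^*(x)=g_x(f_0(x))$ if $\beta>0$, and $g^*=\kappa$ if $\beta=0$. Then $\kappa\le g^*\le\tilde c$ and, for all real $t$,
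$$|F_x(f_0(x)+t)-\tau-g^*(x)t|\lesssim|t|^{1+\bar\beta}.\tag{12}$$
Thus $|G(e)-H^*e|\lessapprox|e|^{1+\bar\beta}$, where $H^*=\mathbb E_P[g^*\varphi\varphi^\top\mid U]+\Omega$ has eigenvalues in $[c,C]$.

Since $\eta\Lambda^{1/2}=o(1)$, the projection acts only if $|e_{i-1}|>1/2$, and it then moves the iterate by $O(\eta\Lambda^{1/2})$. Hence
$$|\mathbb Ee_i-(\mathbf I-\eta H^*)\mathbb Ee_{i-1}|\lessapprox\eta\big(\epsilon_U+\mathbb E|e_{i-1}|^{1+\bar\beta}\big).$$
Iterating over $i\ge N_U/2$ and using (11) gives $|\mathbb Ee_{N_U}|\lessapprox\epsilon_U+V_U^{(1+\bar\beta)/2}$.

For $x\in U$, let $t=\vartheta_{N_U}^\top\varphi(x)-f_0(x)$. Clipping changes the fitted value by at most $|t|\mathbf 1\{|t|>1\}\le|t|^{1+\bar\beta}$. Using (12) again,
$$\mathbb E(\tilde f(x)-f_0(x))^2\lessapprox V_U,\qquad|\mathbb E\Delta_{\tilde f}(x)|\lessapprox h_U^\zeta+n^{-1/2}+N_U^{-(1+\bar\beta)/2}.$$

**Summing over cells.** We have $P(U)/N_U\lesssim1/n$, and there are at most $2h^{-d}\le2S$ cells. The choice of $h$ gives $h^\zeta\lessapprox S^{-\zeta/d}+n^{-\zeta/q}\lesssim S^{-\zeta/d}+n^{-1/2}$. By Lemma 1(b) and (2), $\sigma^2\lessapprox h^{2\zeta}+S/n\lessapprox S/n$.

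For the bias,
$$\sum_UP(U)N_U^{-1-\bar\beta}\lesssim\sum_{j=0}^J\frac{2^{dj}}n\big(nh^q2^{(q-d)j}\big)^{-\bar\beta}.$$
The summand is geometric in $j$, so it is largest at an endpoint. At $j=0$ it is at most $1/n$. At $j=J$ it equals $(nh^d)^{-1-\bar\beta}$, which is at most $S^{-2\zeta/d}$ by (2). Thus $\|\mathbb E\Delta_{\tilde f}\|\lessapprox S^{-\zeta/d}+n^{-1/2}$.

Finally, for $\|w\|\le1$, independence across cells gives
$$\operatorname{Var}\langle w,\Delta_{\tilde f}\rangle\le\sum_U\|w\mathbf 1_U\|^2\,\mathbb E\|\Delta_{\tilde f}\mathbf 1_U\|^2\lessapprox\max_UP(U)V_U\lessapprox h^{2\zeta}+n^{-1}.$$
The last two bounds prove the claim for $\varrho$. ∎

### A.5 Proof of Theorem 6

Let $F_0$ be the distribution function of the logistic density $g_0$. For the first claim, take $P=Q$ uniform and $F_x(y)=F_0(y\pm cn^{-1/2})$. For small $c$, the two data laws are within total variation $1/2$. The two coverage errors of any $f$ bounded by $\bar B$ differ by at least a constant times $n^{-1/2}$. Le Cam's two-point argument proves the claim.

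The remaining parts use the following lemma.

**Lemma 2.** *Let $L\ge2$ and $\lambda=1/(4L^2)$. There are a signed measure $\mu$ of total variation one on $\mathcal Z=[\lambda,1]\times[-1,1]^2$ and a number $c_L\ge1/(2L^2)$ such that every polynomial $\pi(p,u,v)$ of degree at most $L-1$ satisfies*
$$\int\pi\,d\mu=0,\qquad\int\frac{uv}p\,\pi\,d\mu=c_L\,\pi(0,0,0).$$

*Proof.* Let $\mathcal P$ have degree at most $L$ in each variable. Bernstein's inequality in $u$ and $v$ gives $|\partial_u\partial_v\mathcal P(0)|\le L^2\sup_{u,v}|\mathcal P(0,u,v)|$. Markov's inequality in $p$ gives $\sup_{[0,1]}|\partial_p\mathcal P|\le2L^2\sup_{[0,1]}|\mathcal P|$, and hence $\sup_{[0,1]}|\mathcal P|\le2\sup_{[\lambda,1]}|\mathcal P|$.

So the nonzero functional $\mathcal P/p\mapsto\partial_u\partial_v\mathcal P(0)$ has norm at most $2L^2$ on a subspace of $C(\mathcal Z)$. Represent it by a measure using the Hahn–Banach and Riesz theorems, and normalize. Then take $\mathcal P=p\pi$ and $\mathcal P=uv\pi$. ∎

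For part (i) put $S=S_1$, and for part (ii) use the given $S$. Let $L=\lceil\log n\rceil$, $n'=4n/\lambda$ and $m'=4m/\lambda$. Write $\epsilon=\sup_{\mathcal M}|\mathbb E\,\mathcal E(\hat f)|$.

**Step 1: A family of models.** Partition $[0,1]^d$ into $S'\asymp S(\log n)^{C_2}$ coarse dyadic cubes $G_j$, where $C_2$ is chosen later. Also partition it into $K$ fine dyadic cubes $I_k$, with $4m'\le K\lesssim m'$. Then $K/S'\to\infty$. Let $j(k)$ index the coarse cube containing $I_k$.

Fix a nonzero smooth bump $\varpi:\mathbb R^d\to[0,1]$ supported in $(0,1)^d$, and let $\varpi_I$ be its copy rescaled to the cube $I$. For signs $\omega_j$, set
$$f_0=\theta\sum_j\omega_j\varpi_{G_j},\qquad\theta=c\,S'^{-\zeta/d},\qquad b=c\,K^{-\alpha/d}.$$
Fix a smooth compactly supported $\chi$ equal to one on $[-\bar B,\bar B]$. With $\psi_1(y)=y$ and $\psi_2(y)=|y|^{1+\bar\beta}$, put
$$H_\iota(x,y)=c_1\chi(y)\{\psi_\iota(y)-\psi_\iota(f_0(x))\},\qquad\iota\in\{1,2\}.$$

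Each fine cube has parameters $(p_k,u_k,v_k)\in\mathcal Z$ and $\iota_k\in\{1,2\}$. For $x\in I_k$, define
$$\tilde p(x)=p_k,\qquad\tilde q(x)=p_k+\lambda bu_k\varpi_{I_k}(x),\qquad F_x(y)=F_0(y-f_0(x))+\frac{\lambda v_k}{p_k}H_{\iota_k}(x,y).$$
Let $P$ and $Q$ have densities proportional to $\tilde p$ and $\tilde q$.

These models belong to $\mathcal M$ if $c$ and $c_1$ are small. Indeed, $F_x(f_0(x))=\tau$ and $f_0\in\mathcal H^\zeta([0,1]^d,B)$. The ratio $r$ is a constant $1+O(b)$ times $1+b\sum_k(\lambda u_k/p_k)\varpi_{I_k}$, and $\lambda/p_k\le1$. Finally, $\partial_yH_\iota$ has a fixed compact support and $\mathcal H^\beta$ norm $O(c_1)$. We take $c_1$ so small that also $g_x(y)\ge g_0(y-f_0(x))/2$.

**Step 2: Poissonization.** Replace the three samples by independent Poisson processes with intensities $n'\tilde p(x)g_x(y)$, $m'\tilde p(x)$ and $m'\tilde q(x)$. Their mean sizes are at least $2n$, $2m$ and $2m$. Apply the estimator to random subsamples of the required sizes. Output zero if there are too few points, an event of negligible probability.

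The mean number of points in $I_k$ is $\ell(p_k,u_k)$, where
$$\ell(p,u)=K^{-1}\Big\{(n'+2m')p+m'\lambda bu\int\varpi\Big\}\in[0,1].$$
Let $\mathcal G$ be the event that every fine cube contains at most $L-2$ points. Then $\mathbb P(\mathcal G^c)\le K/(L-1)!$ is negligible. Define
$$\mathcal T=\sum_k\mathcal T_k,\qquad\mathcal T_k=\int_{I_k}\tilde q(x)\{F_x(\hat f(x))-\tau\}\,dx .$$
Since $\mathcal T=\mathcal E(\hat f)\int\tilde q$, every model in the family satisfies $|\mathbb E[\mathcal T\mathbf 1_{\mathcal G}]|\le\epsilon'$, where $\epsilon'$ is $2\epsilon$ plus a negligible term.

The likelihood of the data in $I_k$ is $e^{-\ell}\mathcal L_k$, relative to a fixed measure that gives mass one to the empty configuration. Each point contributes to $\mathcal L_k$ a factor that is a linear form in $(p_k,u_k,v_k)$. Thus $\mathcal L_k$ is a homogeneous polynomial whose degree is the number of points. In particular, $\mathcal L_k(0)=1$ if the cube is empty, and $\mathcal L_k(0)=0$ otherwise.

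For fixed data, expanding the integrand of $\mathcal T_k$ gives
$$\mathcal T_k=\text{(a linear form in }p_k,u_k,v_k)+\frac{u_kv_k}{p_k}\lambda^2b\int\varpi_{I_k}(x)H_{\iota_k}(x,\hat f(x))\,dx.\tag{13}$$

**Step 3: Moment matching.** For a function $\mathsf s:\{\pm1\}\times\{1,2\}\to[-1,1]$, define a measure $\Pi_{\mathsf s}$ on the parameters. All $\omega_j$ and $\iota_k$ are independent and uniform. Given these, the triples $(p_k,u_k,v_k)$ have the product measure with factors
$$|\mu|+\mathsf s(\omega_{j(k)},\iota_k)\,e^{\ell-1}\mu .$$
Each factor is nonnegative. Taylor expansion of $e^\ell$ and Lemma 2 show that its mass is at most $1+1/L!$. So $\Pi_{\mathsf s}$ has mass at most 2, and
$$\mathcal J(\mathsf s):=\int\mathbb E[\mathcal T\mathbf 1_{\mathcal G}]\,d\Pi_{\mathsf s}\quad\text{satisfies}\quad|\mathcal J(\mathsf s)|\le2\epsilon' .$$

To compute $\mathcal J(\mathsf s)-\mathcal J(0)$, fix $\omega$, $\iota$, data in $\mathcal G$, and the estimator's randomization. Consider the term $\mathcal T_k$.

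- For $k'\ne k$, the perturbation of the prior contributes a multiple of $\int\mathcal L_{k'}\,d\mu=0$.
- In cube $k$, the linear form in (13) times $\mathcal L_k$ has degree at most $L-1$, so it also contributes zero.
- The last term of (13) contributes a multiple of $c_L\mathcal L_k(0)$, which vanishes unless $I_k$ is empty.

We write the result probabilistically. Draw the parameters from the probability measure $\Pi_0$, and then draw the data. Independently, draw $X_*$ with density proportional to $\sum_k\varpi_{I_k}$. Let $\omega_*$ and $\iota_*$ be the sign and type of the cubes containing $X_*$. Delete all data in the fine cube containing $X_*$, apply the estimator to the rest, and let $T$ be its value at $X_*$. Then
$$\mathcal J(\mathsf s)-\mathcal J(0)=e^{-1}c_L\lambda^2b\Big(\int\varpi\Big)\,\mathbb E\big[\mathsf s(\omega_*,\iota_*)H_{\iota_*}(X_*,T)\mathbf 1_{\mathcal G_*}\big],$$
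where $\mathcal G_*$ is the event $\mathcal G$ for the remaining data. Removing this indicator has a negligible effect.

The type $\iota_*$ affects only the deleted data, so it is independent of $(T,X_*,\omega)$. Also $\chi(T)=1$. Taking $\mathsf s=\omega\mathbf 1\{\iota=1\}$ and then $\mathsf s=\mathbf 1\{\iota=2\}$ gives
$$\big|\mathbb E[\omega_*\{T-f_0(X_*)\}]\big|\le\delta,\qquad\mathbb E|T|^{1+\bar\beta}\le\delta+\theta^{1+\bar\beta},\tag{14}$$
where $\delta$ is $C\epsilon/(c_L\lambda^2b)$ plus a negligible term.

The law of $X_*$ gives equal mass to all fine cubes, and $K/S'\to\infty$. Hence $\mathbb E[\omega_*f_0(X_*)]\ge c_2\theta$ for a constant $c_2>0$.

**Step 4: Small bias requires large dispersion.** Condition on $X_*$ and on all parameters except $\omega_*$. The two data laws for $\omega_*=\pm1$ differ only in the responses in one coarse cube. Except with negligible probability, that cube contains at most $2n'/S'$ labeled points.

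The function $\log g_0$ is Lipschitz, and $\partial_yH_\iota$ depends on $f_0$ only through $c_1\chi'(y)\psi_\iota(f_0(x))$. So each response has log-likelihood ratio $O(\theta)$, and therefore mean log-likelihood ratio $O(\theta^2)$ under either law. Put
$$\upsilon=\theta\,(n'/S')^{1/2}\log n\lesssim\theta\,(n/S)^{1/2}(\log n)^{2-C_2/2}.$$
By (2), $\upsilon\le1$ if $C_2>4$. Hoeffding's inequality shows that the total log-likelihood ratio is $O(\upsilon)$, except with negligible probability under either law. Since $T$ is a bounded function of the data and the independent randomization,
$$\mathbb E[\omega_*T]\le C\upsilon\,\mathbb E|T|+\text{a negligible term}.\tag{15}$$

**Step 5: Proof of (i) and (ii).** Suppose that $\delta\le c_2\theta/2$. We claim that
$$\mathbb E|T|\le(\log n)^{C_3}(S/n)^{1/2},$$
with $C_3$ independent of $C_2$.

In part (i), the second inequality of (14) gives $\mathbb E|T|\lesssim\theta^{1/(1+\bar\beta)}\le(S_1/n)^{1/2}$, by the equality case of (2).

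In part (ii), given the parameters, each fine cube is empty with probability at least $1/e$, independently of the others. Deleting its data therefore increases a pointwise mean squared error by at most a factor $e$. The density of $X_*$ is bounded, and that of $Q$ is at least $\lambda/4$. So (5) gives $\mathbb E(T-f_0(X_*))^2\lessapprox S/n$. Since $\theta\le(S/n)^{1/2}$, the claim follows.

Choose $C_2>4+2C_3$. Then (15) gives $\mathbb E[\omega_*T]=o(\theta)$, whereas (14) gives $\mathbb E[\omega_*T]\ge c_2\theta/2$. This is a contradiction, so $\delta>c_2\theta/2$. Because $m\le n^a$, the negligible terms can be absorbed, and
$$\epsilon\gtrsim c_L\lambda^2b\,\theta\gtrapprox m^{-\alpha/d}S^{-\zeta/d}.$$
As $S_1^{-\zeta/d}=n^{-\gamma}$, this proves (i) and (ii).

**Step 6: Proof of (iii).** Repeat the argument with $\lambda=1/2$, $K\asymp m'e^{\sqrt{\log n}}$ subject to $K\ge4m'e^{\sqrt{\log n}}$, and $L=\lceil C_4\sqrt{\log n}\rceil$. The source density now lies in $[1/2,2]$.

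In Lemma 2, replace Markov's inequality by the Chebyshev bound $|\mathcal P(0,u,v)|\le6^L\sup_{p\in[1/2,1]}|\mathcal P(p,u,v)|$. This gives $c_L\ge6^{-L}L^{-2}$.

Now $\ell\le e^{-\sqrt{\log n}}$. Hence $\mathbb P(\mathcal G^c)$ and the excess mass of $\Pi_{\mathsf s}$ are $O(Ke^{-(L-1)\sqrt{\log n}})$, which is smaller than any prescribed power of $1/n$ if $C_4$ is large. The other steps are unchanged and give
$$\epsilon\gtrsim c_Lb\,\theta\ge e^{-C\sqrt{\log n}}m^{-\alpha/d}S^{-\zeta/d}.\qquad∎$$
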